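# Learning to Cache and Recommend from Unknown Neighbors: Near-Optimal Regret at Every Base Station

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendations change which files are requested, so a small base station (sBS) must learn what to recommend and what to cache together. Krishnendu, Bharath and Bhatia model this effect by a probability transition matrix (PTM). They ask how an sBS should use neighbors whose PTMs may or may not resemble its own. In ordinary bandits, data of unknown relevance cannot be exploited without weakening the worst-case guarantee. We show that caching is different. With $F$ files, cache size $c$, $r$ recommendations and $T$ slots, one algorithm gives every sBS $k$ a regret of

$$\tilde O\Big(\min_m\Big\{\sqrt{F(r+c/m)T}+\eta_k(m)T\Big\}+Fc\Big).$$

Here $\eta_k(m)$ is the distance from its PTM to the $m$-th nearest PTM in the network, which the algorithm does not know. An sBS with no similar neighbor keeps its stand-alone rate, while $c$ similar neighbors remove the cache size from the leading term. For bounded $r$, we prove that every term growing with $T$ is necessary up to logarithmic factors. We also prove that exchanging only caching and recommendation solutions cannot give this gain.

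## I. Introduction

An edge cache performs better when recommendations steer users towards its contents [1]. The effect of a recommendation is rarely known in advance and has to be learned from requests [2], [3]. This is expensive for one sBS, because every list of recommendations calls for its own cache. For $r=1$, the results of [4] give a regret of $\tilde O(\sqrt{FcT})$. A network contains many sBSs, some with similar users, and it is natural to try to share this cost.

The authors of [2] pose this problem and combine the estimated PTMs linearly. Their bounds contain a term linear in $T$, which they control by sending the weights of the neighbors to zero. The resulting bounds do not improve with the number of sBSs.

The bandit literature suggests that this is unavoidable. Favoring one arm raises the worst-case regret [5]. Offline data of unknown bias cannot improve on UCB while preserving its guarantee [6]. The authors of [7] obtain gains from cooperation when the dissimilarity is known. When it is unknown, they prove a gap-dependent impossibility result and give an algorithm with a weaker worst-case bound. In [8], unknown heterogeneity is handled for linear bandits drawn from a common population. We seek a guarantee for each individual sBS, with arbitrary PTMs.

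The model of [2] has a feature that makes this possible: the cache affects the reward but not the observed request. Ruling out a list of recommendations to accuracy $\Delta$ takes about $c/\Delta^2$ requests. Checking a predicted demand distribution takes only about $\sqrt c/\Delta^2$ [9]. This gap between testing and learning has been used for model selection [10] and for matching with advice [11]. Its dependence on the tolerance of the test is studied in [12].

Two difficulties remain. First, the similar sBSs are unknown. Pairwise tests, as used for mean estimation in [13], resolve distances of about $c^{1/4}/\sqrt n$ from $n$ requests. This exceeds the error $\sqrt{c/(mn)}$ of $m$ pooled sBSs once $m>\sqrt c$. Second, an sBS that abandons a list stops producing data about it, although its neighbors may still need those data. Our contributions are as follows.

- We give estimation procedures that serve all $2^M$ groups of $M$ sBSs at once, at a cost logarithmic in $M$ (Section III). They never identify which sBSs are similar.
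- We prove the regret bound of the abstract for all sBSs simultaneously (Theorem IV.2).
- We prove lower bounds that match its $T$-dependent terms for bounded $r$, and show that sharing optimal solutions is not enough (Theorem V.1).

The results are statistical. The running time of the algorithm is exponential in $M$ and $r$.

*Notation:* $e_i$ is the $i$-th standard basis vector, $x^+=\max(x,0)$ and $x^-=(-x)^+$. The function $\psi$ clips a real number to $[-1,1]$. The letter $C$ denotes a universal constant that may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\iota:=\log(2MFT)$.

## II. System Model and Problem Statement

There are $M$ sBSs, a macro base station (MBS) and $F\ge2$ files. A *cache* is a vector in $\mathcal U:=\{u\in\{0,1\}^F:\sum_iu_i=c\}$. A *slate* of $r$ recommendations is a vector in $\mathcal V:=\{v\in\{0,1/r\}^F:\sum_jv_j=1\}$.

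The PTM $P_k$ of sBS $k$ is an unknown column-stochastic matrix. Its $j$-th column is the law of the request caused by recommending file $j$. In slot $t$, sBS $k$ chooses $(u_{k,t},v_{k,t})$ and observes one request with law $P_kv_{k,t}$. It does not observe which recommendation caused the request. Given the past, requests are independent across sBSs. The MBS sees all requests and knows $T$.

The hit probability is $u^TP_kv$, which is the objective of [2] divided by $r$. Put

$$\mu_k(v):=\max_{u\in\mathcal U}u^TP_kv,\qquad \mu_k^*:=\max_v\mu_k(v),\qquad \Delta_k(v):=\mu_k^*-\mu_k(v).$$

**Definition 1** (Regret). $\ \mathrm{Reg}_{k,T}:=\sum_{t=1}^T(\mu_k^*-u_{k,t}^TP_kv_{k,t})$.

Let $\mathcal H:=\{h:\|h\|_\infty\le1,\ \|h\|_2^2\le c\}$ and $\|x\|:=\max_{h\in\mathcal H}h^Tx$. For every cache $u$,

$$|u^Tx|\le\|x\|\le\min\{\|x\|_1,\sqrt c\,\|x\|_2\}.$$

**Definition 2** (Neighborhoods). Let $d(k,l):=\max_{v\in\mathcal V}\|(P_k-P_l)v\|$. Let $A_k(m)$ consist of $k$ and the $m-1$ other sBSs nearest to it, and let $\eta_k(m):=\max_{l\in A_k(m)}d(k,l)$.

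Thus $\eta_k(1)=0$. The distance $d(k,l)$ is at most the largest $\ell_1$ distance between corresponding columns. It is also at most $2\sqrt{F/c}$ times the normalized discrepancy $\mathcal V_{kl}/r$ of [2].

We address two questions. (i) Can every sBS gain from its best neighborhood without knowing it, and lose nothing when it has none? (ii) Is it enough to exchange caching and recommendation solutions?

## III. Joint Estimation of Demands With Multiple sBSs

Throughout, we use the parameters

$$\delta:=\frac1{10T^2F^r},\quad I:=\Big\lceil\frac{2M}\delta\Big\rceil,\quad L:=\log\frac{8M^3I^2T^2}\delta,\quad c':=c\log 2F,\quad n_0:=\lceil4(c'+L)\rceil.$$

Note that $\log 2M\le L\le Cr\iota$ and $Me^{-L}\le\delta/100$. The following fact from experimental design is known; see [14].

**Lemma III.1.** For every nonempty $S\subseteq\mathcal V$ and integer $n\ge1$, there are $v_1,\dots,v_{2Fn}\in S$ such that each $v\in S$ can be written as $v=\frac1n\sum_ta_tv_t$ with $|a_t|\le1$ and $\sum_ta_t^2\le n$.

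*Proof:* See Appendix A.

In a *round* of precision $n\ge n_0$, each sBS $k$ holds a set $S_k$ of slates. It plays the sequence of Lemma III.1 for $S_k$ four times, which takes $8Fn$ slots. Each repetition is a *batch*.

For the rest of this section, fix a slate $v$ and condition on the history before the round. The *participants* are the sBSs with $v\in S_k$. From the requests $X^{(j)}_{k,t}$ of batch $j$, participant $k$ forms

$$y_k^{(j)}:=\frac1n\sum_ta_{k,t}\,e_{X_{k,t}^{(j)}},\qquad j=1,2,3,4,$$

where the $a_{k,t}$ are its coefficients for $v$. These are independent unbiased estimates of $p_k:=P_kv$.

A *coalition* $B$ is a nonempty set of participants. For a quantity indexed by sBSs, the subscript $B$ denotes its average over $B$. Put

$$\sigma:=\sqrt{L/n},\qquad\theta_B:=\sqrt{\frac{c'}{n|B|}+\sigma^2},\qquad\text{so that }\sigma\le\theta_B\le\tfrac12.$$

For vectors $q,q'$, fix $h_{qq'}=h_{q'q}\in\mathcal H$ with $|h_{qq'}^T(q-q')|=\|q-q'\|$. The MBS runs three procedures.

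- **Select.** The input is a dictionary $\mathcal D$ of at most $2MIT$ vectors, fixed before the round. Participant $k$ receives the element $\hat p_k\in\mathcal D$ that minimizes $\max_{q,q'\in\mathcal D}|h_{qq'}^T(\hat p_k-y_k^{(1)})|$. This is the minimum distance estimate [15]. Its error is $x_k:=p_k-\hat p_k$.

- **Audit.** Each coalition $B$ first proposes a direction $h_B$ in which the estimates appear to be wrong. Put
$$Y:=y_B^{(2)}-\hat p_B,\qquad\tilde\nu:=\frac1{n|B|}\sum_{k\in B}\sum_ta_{k,t}^2\,e_{X_{k,t}^{(1)}},\qquad s_i:=24\theta_B\Big(\tilde\nu_i+\frac1c\Big).$$
If $\|Y\|>24\theta_B$, let $h_B$ maximize $h^TY$ over $\mathcal H$. Otherwise let $(h_B)_i:=\psi(Y_i/s_i)$.

  Next, give each coalition the weight $(2M)^{-|B|}$ and visit the participants in order. At participant $k$, let $\pi_k$ be the normalized current weights of the coalitions containing $k$. With $\kappa:=\sqrt{nL}$, set
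$$z_k(B):=h_B^T(y_k^{(3)}-\hat p_k),\qquad\omega_k:=\frac1\kappa\log\sum_{B\ni k}\pi_k(B)e^{\kappa z_k(B)}.$$
Multiply the weight of each $B\ni k$ by $e^{\kappa(z_k(B)-\omega_k)}$. The output for $k$ is $w_k:=3\omega_k^++57\sigma$. This update is that of specialist experts [16], with one expert per coalition.

- **Shortlist.** The input is a proposal $q_B$ for each coalition, computed from the first three batches. Say that $B$ *beats* $B'$ at $k$ if
$$|h^T(q_B-y_k^{(4)})|<|h^T(q_{B'}-y_k^{(4)})|,\qquad h=h_{q_Bq_{B'}}.$$
Start again from the weights $(2M)^{-|B|}$ and visit the participants in order. At $k$, draw $I$ independent *pivots* from the normalized current weights of the coalitions containing $k$. Multiply the weight of each $B\ni k$ by $I+1$ if it beats all these pivots at $k$, and by $0$ otherwise. The output is the list of the proposals of all pivots. It has at most $MI$ elements.

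### A. Theoretical Guarantees

**Lemma III.2.** With probability at least $1-\delta$, every participant satisfies $\|x_k\|\le3\min_{q\in\mathcal D}\|q-p_k\|+4\sigma$.

*Proof:* See Appendix A.

**Theorem III.3.** With probability at least $1-\delta$, for all participants $k$, all coalitions $B$ and all $\gamma\ge1$,

$$57\sigma\le w_k\le3\|x_k\|+63\sigma,\tag{1}$$

$$\|x_B\|\le\gamma w_B+48\theta_B/\gamma.\tag{2}$$

*Proof:* See Appendix B.

**Remark:** By (1), an sBS with an accurate estimate gets a small $w_k$, however wrong the other estimates are. The number $w_k$ is not a confidence radius. However, (2) bounds the error of every coalition's average estimate by a constant times $w_B+\sqrt{w_B\theta_B}$. This can be far smaller than $\theta_B$, the accuracy that the coalition obtains by pooling its data.

**Theorem III.4.** Consider at most $M^2$ target coalitions, which may depend on the PTMs and on the first three batches. With probability at least $1-2\delta$, for each target $B$ the output of Shortlist contains a vector $q$ with

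$$\|q-q_B\|\le2\max_{l\in B}\|q_B-p_l\|+4\sigma.$$

*Proof:* See Appendix C.

The procedure is not told the targets.

## IV. Proposed Caching and Recommendation Strategy

The strategy is a phased elimination scheme, restarted in epochs of doubling length. Only the dictionaries, one per slate, pass from one epoch to the next.

**Algorithm 1.** Set $\mathcal D_v=\{0\}$ for every slate $v$. For $\bar n=n_0,2n_0,4n_0,\dots$, run the following epoch, stopping after slot $T$.

1. Set $S_k=\mathcal V$, and choose the caches $u_k(v)$ arbitrarily.
2. For $n=n_0,2n_0,4n_0,\dots,\bar n$, put $\Lambda:=\sqrt{\bar n/n}$ and do the following.
   - (a) Play a round of precision $n$. With slate $v$, sBS $k$ uses the cache $u_k(v)$.
   - (b) For each $v$, run Select with $\mathcal D_v$ and then Audit. This gives $\hat p_k(v)$ and $w_k(v)$ for each participant. Let $u_k(v)$ maximize $u^T\hat p_k(v)$ over $\mathcal U$.
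   - (c) For each $v$, run Shortlist once with $q_B=y_B^{(1)}$ and once with $q_B=\hat p_B$.
   - (d) Let $\ell_k$ be the largest value of $u_k(v)^Ty_k^{(3)}(v)-2\sigma$ obtained so far in this epoch. Call the slate that gave it the *leader*.
   - (e) Remove from $S_k$ every slate $v$, other than the leader, with
$$u_k(v)^T\hat p_k(v)+2\Lambda w_k(v)<\ell_k.\tag{3}$$
3. Replace each $\mathcal D_v$ by the union of the lists produced for $v$ in this epoch.

Let $J:=\lceil\log_22T\rceil$. It bounds both the number of epochs and the number of rounds in an epoch. For a given $m$ and a given epoch, put

$$\epsilon:=48\sqrt{(c'J/m+L)/\bar n}.$$

The next result shows that the dictionaries are accurate even for slates that the neighbors abandoned early.

**Theorem IV.1.** With probability at least $1-1/T$, the following holds after every completed epoch. For all $k$, $m$ and $v$, the dictionary $\mathcal D_v$ contains a vector $q$ with

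$$\|q-P_kv\|\le15\Big(\sqrt{\epsilon\Delta_k(v)}+\epsilon+\eta_k(m)\Big).$$

*Proof:* See Appendix D.

We can now state the main result.

**Theorem IV.2.** Let $P_1,\dots,P_M$ be arbitrary. With probability at least $1-1/T$, Algorithm 1 satisfies, for all $k$ and all $m\le M$,

$$\mathrm{Reg}_{k,T}\le C\iota^2\left(\sqrt{F\Big(r+\frac cm\Big)T}+Fc\right)+C\eta_k(m)T.$$

*Proof:* See Appendix E.

**Remark:** Taking $m=1$ gives $\tilde O(\sqrt{F(r+c)T})$ whatever the other PTMs are, since $\min(Fc,T)\le\sqrt{FcT}$. If $m\le c/r$ sBSs share a PTM, the leading term of each of them falls by a factor of order $\sqrt m$. This holds even if they form a tiny fraction of the network. If at least $c/r$ sBSs lie within distance $\sqrt{Fr/T}$ of sBS $k$, its leading term is $\tilde O(\sqrt{FrT})$, which does not involve the cache size.

## V. Lower Bounds

Call a policy *$R$-safe* for an sBS if the expected regret of that sBS is at most $R$ for all PTMs.

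**Theorem V.1.** There is a universal constant $C_0$ such that the following holds. Let $K:=\lfloor F/r\rfloor\ge2$, $C_0\log^5F\le c\le F/2$ and $T\ge Kc$. In (b) and (c), let $\sqrt{KcT}\le R\le T/(C_0\log^2c)$.

(a) Fix $m$ and $\eta\ge0$. For every policy for $m$ sBSs, there are PTMs at pairwise distance at most $\eta$ for which some sBS has expected regret at least

$$\frac1{C\log^2c}\Big(\sqrt{KcT/m}+\min\{\eta T,\sqrt{KcT}\}\Big).$$

(b) For every $M$, every network policy that is $R$-safe for sBS 1 gives it expected regret at least $K\sqrt c\,T/(CR)$ on some network with $P_1=\dots=P_M$.

(c) There is a pair $(u_0,v_0)$ with the following property. Every $R$-safe policy for a single sBS has expected regret at least $KcT/(CR\log^4c)$ on some PTM for which $v_0$ is an optimal slate and $u_0$ is an optimal cache for every slate.

*Proof:* See Appendix F.

**Remark:** Let $r$ be bounded. By (a), the terms $\sqrt{FcT/m}$ and $\eta T$ are needed even when the neighborhood is known, and the stand-alone rate is $\sqrt{FcT}$ up to logarithms. By (b), a policy that preserves this rate pays $\tilde\Omega(\sqrt{FT})$, however many identical neighbors there are. So for $T\ge Fc^2$, no term of Theorem IV.2 can be improved by more than logarithmic factors in a way that changes the order of the bound.

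Part (c) answers question (ii). Suppose that the neighbors report only an optimal slate and an optimal cache for every slate. A policy that keeps the stand-alone rate when this report is wrong can be forced to pay $\tilde\Omega(\sqrt{FcT})$ even when it is exactly right. Sharing demand data instead achieves $\tilde O(\sqrt{FT})$.

## VI. Conclusion

Each sBS can divide the cost of learning its cache among the sBSs that resemble it, without knowing which they are and without giving up its stand-alone rate. For bounded $r$ and $T\ge Fc^2$, the gain obtained here is optimal up to logarithmic factors, and it cannot be obtained by exchanging solutions alone. We leave open the exact dependence on $r$, whether the additive term $Fc$ is needed, and whether the same guarantee is possible in time polynomial in $M$.

## Appendix A: Proofs of Lemmas III.1 and III.2

*Proof of Lemma III.1.* Work in the span of $S$, which has dimension $F'\le F$. Let $\tau=2Fn$, and choose $v_1,\dots,v_\tau\in S$ to maximize the determinant of $V=\sum_tv_tv_t^T$. For $v\in S$, put $\alpha=v^TV^{-1}v$, $\alpha_t=v_t^TV^{-1}v_t$ and $b_t=v^TV^{-1}v_t$. Then $\sum_t\alpha_t=F'$, $\sum_tb_t^2=\alpha$ and $\sum_tb_tv_t=v$.

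Replacing $v_t$ by $v$ multiplies the determinant by $(1+\alpha)(1-\alpha_t)+b_t^2$, so this number is at most $1$. Summing over $t$ gives $\alpha\le F'/(\tau-F'+1)\le1/n$. This bound also applies to each $\alpha_t$, so $|b_t|\le1/n$ by Cauchy–Schwarz. Take $a_t=nb_t$. ∎

*Concentration.* Fix a batch, a coalition $B$ and $h\in\mathcal H$. Hoeffding's lemma gives, for all real $z$,

$$\mathbb E\,e^{zh^T(y_B-p_B)}\le e^{z^2/(2n|B|)},\qquad\text{hence}\qquad\Pr\{h^T(y_B-p_B)>2\sigma\}\le e^{-|B|L}.\tag{4}$$

Also $\mathbb E\|y_B-p_B\|_2^2\le1/(n|B|)$, so $\mathbb E\|y_B-p_B\|\le\theta_B$. Changing one request changes this norm by at most $2|a_{k,t}|/(n|B|)$. The bounded differences inequality therefore gives

$$\Pr\{\|y_B-p_B\|>3\theta_B\}\le e^{-|B|L}.\tag{5}$$

Union bounds over coalitions use

$$\sum_Be^{-|B|L}\le(1+e^{-L})^M-1\le2Me^{-L}\le\delta/50.\tag{6}$$

*Proof of Lemma III.2.* By (4), outside an event of probability $2M(2MIT)^2e^{-L}=\delta$, we have $|h_{qq'}^T(y_k^{(1)}-p_k)|\le2\sigma$ for all $k$ and all $q,q'\in\mathcal D$. Let $\Phi$ be the objective minimized by Select. For any $q\in\mathcal D$,

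$$\|\hat p_k-q\|\le\Phi(\hat p_k)+\Phi(q)\le2\Phi(q)\le2\|q-p_k\|+4\sigma.$$

The triangle inequality completes the proof. ∎

## Appendix B: Proof of Theorem III.3

Fix $B$, and write $N=n|B|$, $\theta=\theta_B$, $x=x_B$, $\xi=y_B^{(2)}-p_B$ and $\rho_i=\tilde\nu_i+1/c$. Then $Y=x+\xi$, $s_i=24\theta\rho_i$, $\|\tilde\nu\|_1\le1$ and $(\log2F)/N\le\theta^2/c$.

*Step 1: $h_B$ always lies in $\mathcal H$.* Only the case $\|Y\|\le24\theta$ needs proof. Let $\beta=\|h_B\|_2/\sqrt c$, so that $h_B/\max(1,\beta)\in\mathcal H$. Since $\psi(z)^2\le z\psi(z)$ and $s_i\ge24\theta/c$,

$$\beta^2\le h_B^TY/(24\theta)\le\max(1,\beta).$$

Hence $\beta\le1$.

*Step 2: noise bounds.* Let $\nu=\mathbb E\tilde\nu$. We have $1-e^{-z}\ge z/2$ on $[0,1]$, so $\mathbb Ee^{-N\tilde\nu(S)}\le e^{-N\nu(S)/2}$ for every set $S$ of files. By Markov's inequality and a union bound, outside an event of probability $(1+\frac1{2F})^Fe^{-|B|L}\le2e^{-|B|L}$,

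$$\nu(S)\le2\tilde\nu(S)+\frac{2|S|\log2F}N+2\sigma^2\le2\rho(S)+2\sigma^2\qquad\text{for all }S.$$

Integrating over the level sets of $g_i^2$ gives $\sum_i\nu_ig_i^2\le2\sum_i\rho_ig_i^2+2\sigma^2$ for all $g\in[-1,1]^F$. Condition on a first batch for which this holds. Then $x$ and $s$ are fixed.

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\theta Ng^T\xi}\le\exp(\theta^2N\sum_i\nu_ig_i^2)$. Also $2\theta\sigma^2+\sigma^2/\theta\le2\sigma$. So, for fixed $g\in[-1,1]^F$ and $z\ge0$, with probability at least $1-e^{-z-|B|L}$,

$$g^T\xi\le2\theta\sum_i\rho_ig_i^2+\frac z{\theta N}+2\sigma.\tag{7}$$

Apply (7) to every $g\in\{0,\pm1\}^F$ with $z=|\mathrm{supp}\,g|\log2F$. For this choice, $z/(\theta N)\le\theta\rho(\mathrm{supp}\,g)$. Maximizing over $g$ shows that, outside an event of probability $(1+\frac1F)^Fe^{-|B|L}\le3e^{-|B|L}$,

$$\sum_i(|\xi_i|-s_i/8)^+\le2\sigma.\tag{8}$$

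Now let $Q=\sum_i\min(x_i^2/s_i,|x_i|)$ and $g_i=(x_i/s_i)\mathbf 1\{|x_i|\le s_i/2\}$. Apply (7) to $-g$ with $z=0$, and apply (5). Outside an event of probability $2e^{-|B|L}$,

$$g^T\xi\ge-Q/12-2\sigma,\qquad\|\xi\|\le3\theta.\tag{9}$$

*Step 3: the direction detects the error.* We show that (8) and (9) imply

$$\|x\|\le3\gamma(h_B^Tx+16\sigma)+48\theta/\gamma\qquad\text{for all }\gamma\ge1.\tag{10}$$

If $\|Y\|>24\theta$, then $\|x\|\ge21\theta$ and $h_B^Tx\ge\|x\|-6\theta\ge\|x\|/2$, which gives (10). Otherwise, we use the following inequality for real $\alpha,\zeta$:

$$\alpha\psi(\alpha+\zeta)\ge\tfrac12\min(\alpha^2,|\alpha|)+\alpha\zeta\,\mathbf 1\{|\alpha|\le\tfrac12\}-7(|\zeta|-\tfrac18)^+.$$

It is checked in three cases.

- If $|\alpha|\le\frac12$ and $|\zeta|\le\frac14$, the left side equals $\alpha^2+\alpha\zeta$.
- If $|\alpha|>\frac12$ and $|\alpha|\ge2|\zeta|$, the left side is at least $\min(\alpha^2/2,|\alpha|)$.
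- Otherwise $|\zeta|>\frac14$ and $|\alpha|<2|\zeta|$. The left side is at least $-2|\zeta|$, and the right side is at most $(1+\frac12-\frac72)|\zeta|=-2|\zeta|$.

Take $\alpha=x_i/s_i$ and $\zeta=\xi_i/s_i$, multiply by $s_i$ and sum over $i$. By (8) and (9),

$$h_B^Tx\ge Q/2-Q/12-2\sigma-14\sigma\ge Q/3-16\sigma.$$

For any $h\in\mathcal H$, considering whether or not $|x_i|\le s_i|h_i|/\gamma$ shows that

$$|h_ix_i|\le\gamma\min(x_i^2/s_i,|x_i|)+s_ih_i^2/\gamma.$$

Since $\sum_is_ih_i^2\le48\theta$, we get $\|x\|\le\gamma Q+48\theta/\gamma$. This proves (10).

*Step 4: from coalitions to individual sBSs.* Condition on the first two batches. The initial total weight is at most $(1+\frac1{2M})^M-1<1$, and each update preserves it. So the final weight of $B$ satisfies

$$(2M)^{-|B|}\exp\Big(\kappa\sum_{k\in B}(z_k(B)-\omega_k)\Big)\le1.$$

Since $(\log2M)/\kappa\le\sigma$, this gives $\omega_B\ge h_B^T(y_B^{(3)}-\hat p_B)-\sigma$. By (4), $\omega_B\ge h_B^Tx_B-3\sigma$ outside an event of probability $e^{-|B|L}$. Substituting in (10) gives (2).

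The distribution $\pi_k$ involves only the third batches of earlier participants, so it is independent of $y_k^{(3)}$. By (4) and Step 1,

$$\mathbb Ee^{\kappa\omega_k}\le e^{\kappa\|x_k\|+L/2}.$$

Hence $\omega_k\le\|x_k\|+2\sigma$ outside an event of probability $e^{-L}$, which gives (1). By (6), the total failure probability is at most $8\sum_Be^{-|B|L}+Me^{-L}\le\delta$. ∎

## Appendix C: Proof of Theorem III.4

The draws at $k$ are well defined, because $\{k\}$ still has positive weight when $k$ is visited.

First condition on all requests. Two coalitions cannot beat each other, and none beats itself. So among $I+1$ independent draws from one distribution, at most one beats all the others. By symmetry, a given draw does so with probability at most $1/(I+1)$. (A similar symmetry argument is used for stable lotteries in [17].) Thus no update increases the expected total weight, and with probability at least $1-\delta$ the final total weight is at most $1/\delta$.

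A coalition whose weight is never set to zero ends with weight $((I+1)/(2M))^{|B|}>1/\delta$. On the above event, every coalition $B$ therefore fails to beat some pivot $B'$ at some member $l\in B$.

Next condition only on the first three batches, which fixes the proposals and the targets. The pivots drawn at $l$ are independent of $y_l^{(4)}$. By (4), outside an event of probability $2M^3Ie^{-L}\le\delta$,

$$|h_{q_Bq_{B'}}^T(y_l^{(4)}-p_l)|\le2\sigma$$

for every target $B$, every participant $l$ and every pivot $B'$ drawn at $l$.

On both events, take a target $B$, and take $B'$ and $l\in B$ such that $B$ fails to beat the pivot $B'$ at $l$. With $h=h_{q_Bq_{B'}}$,

$$\|q_{B'}-q_B\|=|h^T(q_{B'}-q_B)|\le2|h^T(q_B-y_l^{(4)})|\le2\|q_B-p_l\|+4\sigma.\qquad∎$$

## Appendix D: Proof of Theorem IV.1

Say that a participant *leaves* $v$ in a round if it removes $v$ in that round, or if the round is the last of the epoch. This is determined by the first three batches. For each round and slate, take as targets the nonempty sets

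$$\{l\in A_k(m):l\text{ leaves }v\text{ in this round}\},\qquad k,m\le M.$$

Let $\mathcal E$ be the event that the following hold for every completed round and every slate:

- the conclusions of Lemma III.2 and Theorem III.3;
- the conclusion of Theorem III.4 for both runs of Shortlist;
- $\|y_B^{(1)}-p_B\|\le3\theta_B$ for all coalitions $B$;
- $|u_k(v)^T(y_k^{(3)}-p_k)|\le2\sigma$ for all participants, with $u_k(v)$ from step (b).

The cache $u_k(v)$ does not depend on the third batch. So, by (4)–(6), the last two items fail with total probability at most $\delta$. There are at most $TF^r$ pairs of a round and a slate. Hence $\Pr(\mathcal E)\ge1-7\delta TF^r\ge1-1/T$.

We work on $\mathcal E$, where $\ell_l\le\mu_l^*$ at all times. Fix $k$, $m$ and $v$, and write

$$\eta=\eta_k(m),\qquad\Delta=\Delta_k(v),\qquad G=\sqrt{\epsilon(\Delta+2\eta+\epsilon)}\ge\epsilon.$$

Each sBS leaves $v$ exactly once in the epoch. So some round has a target $B\subseteq A_k(m)$ with $|B|\ge m/J$. In that round, $48\theta_B\le\Lambda\epsilon$. We claim that one of the two proposals of $B$ satisfies

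$$\|q_B-p_B\|\le2G,\qquad\text{and that}\qquad\sigma\le G.\tag{11}$$

If $\Lambda\epsilon\le G$, the proposal $q_B=y_B^{(1)}$ works, since $\sigma\le3\theta_B\le G$.

If $\Lambda\epsilon>G$, then $\Lambda>1$, so the round is not the last. Thus every $l\in B$ removed $v$ by rule (3). Let $u$ be an optimal cache for $P_kv$. Then

$$u^T\hat p_l+2\Lambda w_l<\mu_l^*\le\mu_k^*+\eta,\qquad u^Tp_l\ge\mu_k(v)-\eta.$$

Subtract, average over $B$, and apply (2) with $\gamma=\Lambda$. This gives

$$2\Lambda w_B\le\Delta+2\eta+\|x_B\|\le\Delta+2\eta+\Lambda w_B+\epsilon.$$

Hence $\Lambda w_B\le G^2/\epsilon$. Now apply (2) again with $\gamma=\Lambda\epsilon/G>1$. Both $\gamma w_B$ and $48\theta_B/\gamma$ are at most $G$. So $\|\hat p_B-p_B\|\le2G$ and $\sigma\le w_B\le G$, which proves (11).

By (11), $\|q_B-P_kv\|\le2G+\eta$, and $\|q_B-p_l\|\le2G+2\eta$ for all $l\in B$. By Theorem III.4, the new dictionary contains a vector $q$ with $\|q-P_kv\|\le10G+5\eta$. Finally, $G\le\sqrt{\epsilon\Delta}+\epsilon+\eta$. ∎

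## Appendix E: Proof of Theorem IV.2

Work on the event $\mathcal E$ of Appendix D. Fix $k$ and $m$, and let $\eta=\eta_k(m)$. Consider a completed round in any epoch after the first. The preceding epoch had parameter $\sqrt2\,\epsilon$. By Theorem IV.1 and Lemma III.2, every slate held by $k$ at the start of the round satisfies

$$\|x_k(v)\|\le C\Big(\sqrt{\epsilon\Delta_k(v)}+\epsilon+\eta\Big)+4\sigma,\qquad\text{where }\sigma\le\Lambda\epsilon.\tag{12}$$

We first show that, after step (d),

$$\ell_k\ge\mu_k^*-C(\Lambda\epsilon+\eta).\tag{13}$$

Let $v^*$ be an optimal slate for $k$. If $v^*$ is held in this round, then $\ell_k\ge\mu_k^*-2\|x_k(v^*)\|-4\sigma$, and (12) gives (13).

Otherwise $v^*$ was removed in an earlier round of the epoch. In that round, (3), (1) and (12) gave

$$\ell_k>\mu_k^*-\|x_k(v^*)\|+2w_k(v^*)\ge\mu_k^*-C(\epsilon+\eta).$$

Since $\ell_k$ does not decrease within an epoch, (13) holds in this case too.

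Now let $v$ survive the round. If it is the leader, then $\mu_k(v)\ge\ell_k$. If not, then $\mu_k(v)+\|x_k(v)\|+2\Lambda w_k(v)\ge\ell_k$. In both cases, (1), (12) and (13) give

$$\Delta_k(v)\le C\Lambda\Big(\sqrt{\epsilon\Delta_k(v)}+\Lambda\epsilon+\eta\Big),\qquad\text{and so}\qquad\Delta_k(v)\le C(\Lambda^2\epsilon+\Lambda\eta).$$

Playing $(u_k(v),v)$ in the next round of the epoch costs at most $\Delta_k(v)+2\|x_k(v)\|\le C(\Lambda^2\epsilon+\Lambda\eta)$ per slot. That round has at most $16Fn=16F\bar n/\Lambda^2$ slots. Its regret is therefore at most $CF\bar n(\epsilon+\eta/\Lambda)$.

The first round of any epoch costs at most $8Fn_0$, and the first epoch has no other round. The values $1/\Lambda$ form a geometric sequence bounded by $1$. Hence each later epoch costs at most $8Fn_0+CF\bar n(J\epsilon+\eta)$.

A later epoch begins only if $F\bar n\le T$, because its predecessor lasted at least $4F\bar n$ slots. Summing over the doubling values of $\bar n$ gives

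$$\mathrm{Reg}_{k,T}\le C\Big(JFn_0+J\sqrt{FT(c'J/m+L)}+\eta T\Big).$$

Substitute $J\le C\iota$, $c'\le c\iota$ and $L\le Cr\iota$. This gives the theorem with an extra term $C\iota^2Fr$. If $T\ge Fr$, that term is absorbed because $Fr\le\sqrt{FrT}$. If $T<Fr$, the theorem follows from $\mathrm{Reg}_{k,T}\le T\le\sqrt{FrT}$. ∎

## Appendix F: Proof of Theorem V.1

We use the paired perturbations of [9] and the moment matching method of [18].

*Instances.* Split the columns into $K$ blocks, each of size at least $r$. Label $2c$ of the files as $(i,\pm)$ for $i\le c$. Fix $a\in(0,1]$. Every column of block $j$ gives the file $(i,\pm)$ probability $(1\pm a\zeta_{ji})/(2c)$, where $\zeta_{ji}\in[-1,1]$. The best cache for block $j$ has hit probability $(1+a\phi_j)/2$, where $\phi_j=\frac1c\sum_i|\zeta_{ji}|$.

Let $\Gamma_0,\Gamma_1$ be laws on $[-1,1]$ with $\mathbb E_{\Gamma_1}|\zeta|-\mathbb E_{\Gamma_0}|\zeta|=4b>0$. Under the *null prior*, $\zeta_{1i}=\mathbb E_{\Gamma_0}|\zeta|+2b$ for all $i$, and the other entries are independent with law $\Gamma_0$. *Alternative* $j\ge2$ differs only in that block $j$ uses $\Gamma_1$.

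Call an instance *typical* if every $\phi_j$ is within $b$ of its mean. In a typical instance, one block is better than all the others by at least $ab/2$. It is block $1$ under the null and block $j$ under alternative $j$. Below we always have $b\ge1/(C\log^2c)$. By Hoeffding's inequality, an instance is then atypical with probability at most $2Ke^{-2cb^2}\le0.1$, if $C_0$ is large enough.

*A dichotomy.* Let $0<n\le T/2$. Suppose that the laws of $\lfloor n\rfloor$ requests from one block, mixed over $\Gamma_0^{\otimes c}$ and over $\Gamma_1^{\otimes c}$, are within total variation distance $0.3$. For a single-sBS policy, let $R_0=\mathbb E[\mathrm{Reg}\cdot\mathbf 1\{\text{typical}\}]$ under the null. Let $R_1$ be its expected regret under a uniformly chosen alternative. Then

$$R_0\ge abKn/40\qquad\text{or}\qquad R_1\ge abT/10.\tag{14}$$

To see this, generate each request by picking a recommended file uniformly and reading the next entry of a pre-drawn sequence for its block. Let $N_j$ be the number of entries read from block $j$. On a typical instance, the expected regret is at least $ab/2$ times the expected number of entries read outside the best block.

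If the first inequality in (14) fails, then $\sum_{j\ge2}\mathbb E[N_j\mathbf 1\{\text{typical}\}]<(K-1)n/10$ under the null. So the null probability of $\{N_j>n\}$, averaged over $j\ge2$, is at most $0.2$. This event depends on block $j$ only through the first $\lfloor n\rfloor$ entries of its sequence. Under alternative $j$, the instance is therefore typical and has $N_j\le n$ with average probability at least $0.8-0.3-0.1=0.4$. Hence $R_1\ge0.4(ab/2)(T/2)$, which proves (14).

*First pair of laws.* Let $\Gamma_0$ be the point mass at $0$ and $\Gamma_1$ be uniform on $\{\pm1\}$, so that $b=1/4$. Let $n=\sqrt c/(2a^2)$. With independent uniform sign vectors $\zeta,\zeta'$, the two mixtures satisfy

$$1+\chi^2=\mathbb E(1+a^2\zeta^T\zeta'/c)^{\lfloor n\rfloor}\le e^{n^2a^4/(2c)}=e^{1/8}.$$

Their total variation distance is thus below $0.3$.

*Second pair of laws.* Let $D=\lceil2\log_2c\rceil+5$ and $z_i=(1+\cos(i\pi/D))/2$ for $0\le i\le D$. Lagrange interpolation gives numbers $\beta_i$ such that $f(-D^{-2})=\sum_i\beta_if(z_i)$ for every polynomial $f$ of degree at most $D$. They sum to $1$ and alternate in sign.

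Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. Taking $f(z)=\mathrm{Ch}_D(2z-1)$ gives $\sum_i|\beta_i|=\mathrm{Ch}_D(1+2D^{-2})\le\cosh2$. So $Z:=\sum_i\beta_i^+\le2.5$.

Let $\Gamma_0$ put mass $\beta_i^+/Z$ at each $z_i$. Let $\Gamma_1$ put mass $\beta_i^-/Z$ at each $z_i$ and mass $1/Z$ at $-D^{-2}$. These laws have the same first $D$ moments, and $\Gamma_0$ is supported on $[0,1]$. Since their means agree, $4b=2/(ZD^2)$, and hence $b\ge1/(5D^2)$.

Suppose that $na^2\le c$. Condition on the pair indices of the $\lfloor n\rfloor$ requests, whose law is the same under both mixtures. Let pair $i$ occur $n_i$ times. The signs of different pairs are independent. Relative to the uniform law, the signs $\varsigma$ of pair $i$ have density

$$\sum_{S\subseteq\{1,\dots,n_i\}}a^{|S|}\,\mathbb E[\zeta^{|S|}]\prod_{t\in S}\varsigma_t.$$

By Parseval's identity, the total variation distance for pair $i$ is at most $(\sum_{s>D}\binom{n_i}sa^{2s})^{1/2}$. Moreover $\mathbb E\binom{n_i}s\le(n/c)^s/s!$. By Jensen's inequality, the total distance is at most

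$$c\Big(\sum_{s>D}1/s!\Big)^{1/2}\le c\,2^{(1-D)/2}\le1/4.$$

*Proof of (a).* Use the second pair of laws. With $n=T/K$ and any $a\le\sqrt{Kc/T}$, (14) shows that every single-sBS policy has expected regret at least $abT/80$ under the equal mixture of the null and a uniform alternative.

A policy for $m$ identical sBSs can be simulated by one sBS over $mT$ slots. Apply the last bound with horizon $mT$ and $a=\sqrt{Kc/(mT)}$. For some common PTM, some sBS has expected regret at least $b\sqrt{KcT/m}/80$.

For $\eta>0$, take instead $a=\min\{\eta/2,\sqrt{Kc/T}\}$ and draw the $m$ PTMs independently from the mixture. Their pairwise distances are at most $2a\le\eta$. One sBS can simulate all the others with private randomness, so its expected regret is at least $abT/80$. The larger of the two bounds is at least half their sum, which proves (a).

*Proof of (b) and (c).* Put $a=11R/(bT)$. The assumed range of $R$ ensures that $a\le1$ and $c/a^2\le T/2$. An $R$-safe policy has $R_1\le R<abT/10$, so (14) gives $R_0\ge abKn/40$.

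For (b), use the first pair of laws. Its null prior is a single PTM $P$. Fixing $P_2=\dots=P_M=P$ turns the network policy into an $R$-safe single-sBS policy for sBS 1. With $n=\sqrt c/(2a^2)$, its expected regret at $P_1=P$ is at least $b^2K\sqrt c\,T/(880R)$.

For (c), use the second pair of laws with $n=c/a^2$. Then $R_0\ge b^2KcT/(440R)$, so some typical null instance has at least this expected regret. In every typical null instance, all $\zeta_{ji}$ are nonnegative and block $1$ is the best block. So the cache $u_0$ that holds all the files $(i,+)$ is optimal for every slate, and any fixed slate $v_0$ inside block $1$ is optimal. ∎
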